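# A sharp lower bound on the uniform error of a target point under continuous path following control

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies how accurately a target point, carried at distance $d$ ahead of a forward-moving unicycle, can follow a path when the motion must depend continuously on the initial heading modulo $2\pi$. The error is the distance to a reference point that starts at a prescribed place and never moves backwards along the path. If the curvature is bounded by $k/d$ with $k\le1$, no such controller has an ultimate error, uniform in the initial heading, below $c(k)d$. The function $c$ is determined by elementary equations, with $c(0)\approx0.884$ and $c(1)\approx0.783$. It is optimal for every $k$, since smooth bounded controls approach it on lines and circles.

## 1 Introduction

A camera-guided vehicle is often steered through a target point placed on its axis, at a distance $d$ in front of it. The forward speed is set by another system, and the steering has to bring the target point onto a given path. One would like a single continuous law to do this from every initial position and heading.

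In [2], the problem was treated by dynamic inversion. In [1], Laghrouche, Chitour, Harmouche and Ahmed took the speed of a reference point on the path as a second input. They obtained global asymptotic stability with saturated controls when $d\kappa_{\max}<1$, where $\kappa_{\max}$ bounds the curvature. Their angular error is a real number, and their feedback is not periodic in it. An implementation must therefore choose a real representative of the initial angle, and this choice jumps at some heading.

In [3], Bhat and Bernstein showed that continuous feedback cannot globally stabilize an equilibrium of a system with a rotational degree of freedom. Obstructions have since been studied for guiding vector fields [4], general target sets [5, 6] and dynamic feedback [7]. In [8], the topology of the unavoidable discontinuities was estimated. These results do not say how large the position error must be, and they leave open that a continuous law could keep it very small.

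In this paper, we show that it cannot, and we find the sharp bound. Let $k=d\kappa_{\max}\le1$, and let the reference point move only forwards from a prescribed start, as in [1]. Then every controller whose trajectories depend continuously on the initial state has a uniform ultimate error of at least $c(k)d\ge0.78\,d$. The controller may be time-varying, have memory, know the whole path and steer without limit. The bound is exact for constant curvature. On a straight line, $c(0)\approx0.884$ is the root of
$$
\int_{1-c}^{c}\frac{dy}{1-\sqrt{c^2-y^2}}=\pi .
$$
For comparison, an error arbitrarily close to $d$ is obtained by ignoring the target point and keeping the vehicle itself on the path. Removing the jump from the design of [1] therefore loses most of the benefit of controlling the target point, as far as uniform guarantees are concerned. We know of no earlier sharp bound of this kind.

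A degree argument, in the spirit of [3], shows that some trajectory must make a full turn relative to the path, however late one looks. The main work is to find the least error with which such a turn can be made. We use a barrier in the sense of Isaacs [9], built from circular arcs and a tractrix of the error circle (see [10] for the geometry of tractrices). The same curves give the optimal manoeuvre, which we stabilize by a standard persistent excitation estimate [11].

## 2 Vehicle model and error bounds

Identify the plane with $\mathbb C$, with real inner product $\langle\cdot,\cdot\rangle$. Let $\gamma:\mathbb R\to\mathbb C$ be a smooth path with $\gamma'(s)=e^{i\psi_r(s)}$ and curvature $\kappa=\psi_r'$. The vehicle position $X$, its heading $\psi$ and the reference abscissa $s$ satisfy
$$
\dot X=V_xe^{i\psi},\qquad \dot\psi=V_xv,\qquad \dot s=u\ge0. \tag{1}
$$
The speed $V_x(t)$ is a given continuous function between two positive constants. The controls $u,v$ are locally integrable. The error of the target point is
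$$
z=X+de^{i\psi}-\gamma(s).
$$
We assume

**(H)** $\quad d|\kappa(s)|\le k\le1$ for all $s$.

A *continuous controller* assigns to each initial state $(X_0,\psi_0,s_0)\in\mathbb C\times(\mathbb R/2\pi\mathbb Z)\times\mathbb R$ a solution of (1) on $[0,\infty)$, such that $(X,e^{i\psi},s)$ is jointly continuous in time and the initial state. Its *ultimate error* is
$$
\sup_K\ \limsup_{t\to\infty}\ \max_{(X_0,\psi_0,s_0)\in K}|z(t)|,
$$
where $K$ ranges over compact sets. Let $E(\gamma,d)$ be the infimum of the ultimate error over all continuous controllers.

In the calculations we take $d$ as the unit of length and the distance travelled as time, so that $d=V_x=1$. Set
$$
L=e^{-i\psi_r(s)}(\gamma(s)-X),\qquad \alpha=\psi-\psi_r(s).
$$
Then
$$
\dot L=u(1-i\kappa L)-e^{i\alpha},\qquad \dot\alpha=v-\kappa u,\qquad |z|=|L-e^{i\alpha}|. \tag{2}
$$

Fix a tolerance $\varepsilon\in[3/4,1)$ and put $\rho_\pm=1\pm\varepsilon$. When $|z|\le\varepsilon$, we can write $L=\rho e^{i\lambda}$ with $\rho_-\le\rho\le\rho_+$ and $\varphi:=\lambda-\alpha\in(-\pi/2,\pi/2)$. We parametrize $\rho$ increasingly by $w\in[0,\pi]$ through
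$$
\rho e^{i\Phi}=q+ib,\qquad q=1-\varepsilon\cos w,\qquad b=\varepsilon\sin w .
$$
This also defines $\Phi\in[0,\arcsin\varepsilon]$ as a function of $\rho$. The constraint $|z|\le\varepsilon$ becomes $|\varphi|\le\Phi$, and
$$
\dot\rho=u\cos\lambda-\cos\varphi,\qquad
\rho\dot\lambda=-u(\sin\lambda+\kappa\rho)+\sin\varphi,\qquad
\cos\varphi\ge\sqrt{1-\varepsilon^2}. \tag{3}
$$
These relations are unchanged by adding $2\pi$ to $\lambda$, or by reversing the signs of $\lambda,\varphi,\kappa$.

Let $\chi=\lambda-\Phi$, the smallest heading $\alpha$ allowed at $L$. We use $(\rho,\lambda)$ and $(w,\chi)$ interchangeably as coordinates. Define
$$
G(\rho)=\int_{\rho_-}^{\rho}\frac{\tan\Phi(x)}{x}\,dx,\qquad
F(w)=\int_0^w\frac{\varepsilon\cos x}{1-\varepsilon\cos x}\,dx .
$$
Since $dG/dw=b^2/(q\rho^2)$ and $d\Phi/dw=(\varepsilon\cos w-\varepsilon^2)/\rho^2$, we have $G+\Phi=F$. The analysis rests on three functions:
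$$
\begin{aligned}
S&=\lambda+G(\rho)=\chi+F(w),\\
H&=\rho\sin\lambda-\tfrac12k\rho^2,\\
N&=\sin\lambda-\cos\lambda\tan\Phi-k\rho=(\sin\chi-kq)/\cos\Phi .
\end{aligned}
$$
The function $S$ is constant when the reference point rests and $\varphi=\Phi$. The function $H$ is constant when only the reference point moves, on a path of curvature $-k$. By (3),
$$
\begin{aligned}
\rho\dot S&=-uN-u(k+\kappa)\rho-\cos\varphi\,(\tan\Phi-\tan\varphi),\\
\dot H&=-N\cos\varphi-\cos\lambda\,\big[u(k+\kappa)\rho+\cos\varphi\,(\tan\Phi-\tan\varphi)\big].
\end{aligned}
$$
Let $\Sigma=\{\pi/2\le\lambda\le3\pi/2\}$, the sector in which the vehicle is ahead of the reference point. It follows that
$$
\dot S\le-uN/\rho\quad\text{everywhere},\qquad \dot H\ge-N\cos\varphi\quad\text{in }\Sigma. \tag{4}
$$
In $\Sigma$, the function $H$ is strictly decreasing in $\lambda$, and $\rho$ strictly decreases along trajectories.

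Let $[0,\bar w]$ be the interval on which $kq\le1$. It contains $[0,\pi/2]$. On this interval, $N$ vanishes along the two branches
$$
\chi_-(w)=\arcsin(kq),\qquad \chi_+(w)=\pi-\chi_-(w),
$$
and is nonnegative between them. Put
$$
H_-=H(\rho_-,3\pi/2)<0,\qquad H_+=H(\rho_+,\pi/2)>0 .
$$
Let $P_1=(w_1,\chi_+(w_1))$ be the point of the upper branch with $H=H_-$ and the smallest $w$. Let $P_0=(w_0,\chi_-(w_0))$, where $w_0$ is defined as follows.

**Case 1:** $k\rho_+<1$. Then $w_0=\dfrac\pi2+\arcsin\dfrac{k}{1-k\varepsilon}$.

**Case 2:** $k\rho_+\ge1$. Then $w_0$ solves $kb-\sqrt{1-k^2q^2}=k\rho_+-1$.

Finally, put $A_0=S(P_0)$ and $A_1=S(P_1)$.

**Lemma 1.** *The points $P_0,P_1$ are well defined, with $0<w_1<\pi/4<w_0\le\bar w$. Moreover:*

*(a) $P_1$ lies in the interior of $\Sigma$, and $N<0$ at every point of $\Sigma$ with $H=H_-$ and $w<w_1$.*

*(b) The minimum of $\chi_++F$ on $[w_1,w_0]$ is attained at an endpoint.*

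*(c) In Case 1, $\chi_-+F\le A_0$ on $[0,\pi]$, and $\lambda(P_0)<\pi/2$.*

*(d) In Case 2, $\chi_-+F\le A_0$ on $[0,w_0]$. The point $P_0$ lies in $\Sigma$ and satisfies $H=H_+$ and $k\rho\ge1$. Also $N<0$ at every point of $\Sigma$ with $H=H_+$ and $w>w_0$.*

**Proof of Lemma 1.** Along the branches,
$$
H=\frac k2(q^2-b^2)+b\cos\chi_\pm,\qquad
\frac{d}{dw}(\chi_\pm+F)=\frac{\varepsilon\cos(w-\chi_\pm)}{q\cos\chi_\pm}\quad(w<\bar w). \tag{5}
$$

On the upper branch, $\pi/2<\lambda<3\pi/2$ for $w\le\pi/4$, and $H\ge0$ at $w=0$. At $w=\pi/4$ we have $q<1/2<b$, so $H<-\sqrt3/4<-9/32\le H_-$. Hence $w_1$ exists and lies in $(0,\pi/4)$. For $w<w_1$, the upper branch has $H>H_-$. A point of $\Sigma$ with the same $w$ and $H=H_-$ therefore has $\chi_+<\chi\le3\pi/2$, so $N<0$. This proves (a).

The function $w-\chi_+$ increases and stays in $[-\pi,\pi/2]$. By (5), the derivative of $\chi_++F$ can only change sign from positive to negative. This proves (b).

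On the lower branch, the derivative in (5) is positive at $w=0$. It vanishes only when $w=\chi_-+\pi/2$, which forces $\sin\chi_-=k/(1-k\varepsilon)$. Put $r=kb-\cos\chi_-$. Then $r$ has the sign of $k\rho-1$, and along this branch
$$
0\le\lambda<\pi,\qquad \rho\cos\lambda=-qr,\qquad 1-2kH=r^2,\qquad \frac{dr}{dw}=kq\,\frac{d}{dw}(\chi_-+F). \tag{6}
$$

In Case 1, $\bar w=\pi$, the only critical point of $\chi_-+F$ is $w_0$, and the derivative is negative near $\pi$. Also $r<0$, so $\cos\lambda>0$. This proves (c).

In Case 2, there is no critical point with $w<\bar w$, so $\chi_-+F$ and $r$ are strictly increasing. We have $r(\pi/4)<0$, since $\rho<1$ there, and
$$
r(\bar w)=\sqrt{k^2\varepsilon^2-(1-k)^2}\ge k\rho_+-1\ge0 .
$$
Thus $w_0$ exists, is unique and exceeds $\pi/4$. Since $1-2kH_+=(k\rho_+-1)^2$, the assertions about $P_0$ follow from (6). For $w_0<w\le\bar w$, the lower branch lies in $\Sigma$ and has $H<H_+$. A point of $\Sigma$ with the same $w$ and $H=H_+$ therefore has $0<\chi<\chi_-$, so $N<0$. For $w>\bar w$ we have $kq>1$, and again $N<0$. ∎

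We can now define the constant:
$$
\Delta_k(\varepsilon)=A_0-A_1,\qquad c(k)=\inf\{\varepsilon\in[3/4,1):\Delta_k(\varepsilon)\ge0\}. \tag{7}
$$

**Theorem 1.** *The function $c$ is nonincreasing on $[0,1]$ and continuous at $0$, and $0.78\le c(k)\le0.885$. For $0\le k\le1$, the following statements hold.*

*(i) For each $\varepsilon<c(k)$ there is $T=T(k,\varepsilon)$ with the following property. Take any path satisfying (H), any continuous controller and any $X_0,s_0$. In every time interval during which the vehicle travels the distance $Td$, some initial heading gives $|z|>\varepsilon d$ at some instant. In particular,*
$$E(\gamma,d)\ge c(k)\,d .$$

*(ii) If $\gamma$ has constant curvature $\pm k/d$, then $E(\gamma,d)=c(k)d$. This infimum is approached by smooth feedbacks with two internal variables, bounded controls and $u>0$.*

*(iii) For each $\eta>0$ there are $k_0>0$ and a smooth static feedback, with bounded controls and $u>0$, whose ultimate error is at most $(c(0)+\eta)d$ on every path with $d|\kappa|\le k_0$.*

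*(iv) Every path satisfying (H) has $E(\gamma,d)\le d$.*

**Proof of Theorem 1.** We state three lemmas, prove them, and then combine them. The first gives the lower bound.

**Lemma 2.** *If $\Delta_k(\varepsilon)<0$, there is a $T$ with the property stated in (i).*

For the upper bounds, we describe motions by a parameter $\tau$, with respect to which the reference point has speed $U$ and the vehicle has speed $R$. Primes now denote $d/d\tau$. A *turning cycle* of curvature $\kappa_0$ and size $\sigma$ consists of smooth $2\pi$-periodic functions $U>0$, $R_*>0$, $L_*$ and $\alpha_*(\tau)-\tau$ such that
$$
L_*'=U(1-i\kappa_0L_*)-R_*e^{i\alpha_*},\qquad |L_*-e^{i\alpha_*}|\le\sigma,\qquad \alpha_*'+\kappa_0U\not\equiv0 . \tag{8}
$$

**Lemma 3.** *If $\Delta_k(\varepsilon)\ge0$ and $\sigma>\varepsilon$, there is a turning cycle of curvature $-k$ and size $\sigma$. If $k=0$, it can be chosen with $\alpha_*(\tau)=\tau$.*

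Given a turning cycle, we use the control law
$$
\begin{gathered}
R=R_*(\tau)\Big(1+\tfrac12\tanh\langle L-L_*(\tau),e^{i\alpha}\rangle\Big),\\
u=\frac{U(\tau)}R,\qquad v=\frac{\alpha_*'(\tau)-\delta+\kappa U(\tau)}R,\qquad \dot\tau=\frac1R,\qquad \dot\delta=-\frac\delta R .
\end{gathered} \tag{9}
$$
It is initialized by $\tau(0)=\alpha(0)$ and $\delta(0)=\tau(0)-\alpha_*(\tau(0))$. Adding $2\pi$ to $\alpha(0)$ does not change the controls, so (9) is a continuous controller. The controls are bounded, $u>0$, and $\alpha=\alpha_*(\tau)+\delta$ at all times. Also $\delta\to0$ uniformly in the initial state. If $\alpha_*(\tau)=\tau$, then $\delta\equiv0$ and $\tau\equiv\alpha$, so the law is static.

Put $D=e^{i\psi_r}(L-L_*)$. By (2), (8) and (9),
$$
D'=-\tfrac12R_*\tanh\langle D,e^{i\psi}\rangle\,e^{i\psi}+p,\qquad |p|\le|\kappa-\kappa_0|\,U|L_*|+R_*|\delta| . \tag{10}
$$

**Lemma 4.** *Let $0<\eta\le1$ and $\beta>0$, and put*
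$$
\bar p=\frac{\eta}{200}\min\left\{\sqrt\beta,\ \frac{\beta\min R_*}{(1+\pi\max R_*)^2}\right\}.
$$
*Suppose that, after a time independent of the initial state, $|p|\le\bar p$ and*
$$
\int_I\langle n,e^{i\psi}\rangle^2\,d\tau\ge\beta \tag{11}
$$
*for every unit vector $n$ and every interval $I$ of length $2\pi$. Then the ultimate error of (9) is at most $\sigma+2\eta$.*

*Proof of Lemma 2.* In Case 2, let $A=A_0$. In Case 1, Lemma 1(c) allows us to choose $A$ with
$$
A_0<A<\min\{A_1,\ \pi/2+G(\rho(P_0))\}.
$$
In both cases $A<A_1$ and $A\le\chi_+(w_0)+F(w_0)$. Lemma 1 then gives $\chi_-\le A-F\le\chi_+$ on $[w_1,w_0]$. Hence
$$
N\ge0\quad\text{on the arc }\{S=A,\ w_1\le w\le w_0\}. \tag{12}
$$
Consider a trajectory with $|z|\le\varepsilon$ on a time interval, and measure time from the start of that interval.

*Step 1: the transient.* This step is needed only in Case 1. In Case 2 we set $T_1=0$. Let $\|\lambda\|$ be the distance from $\lambda$ to $2\pi\mathbb Z$, and put
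$$
\widehat S=\min(\|\lambda\|,\pi/2)+G(\rho),\qquad \nu=\tfrac12\big(1-\cos(A-A_0)\big)>0 .
$$
Almost everywhere on $\{\cos\lambda\le0\}$ we have $d\widehat S/dt=G'(\rho)\dot\rho\le0$.

Suppose that $\cos\lambda>0$ and $\widehat S\ge A$. Since $G\le F(\pi)\le A_0$, we have $\|\lambda\|>0$. By symmetry we may assume $0<\lambda<\pi/2$, so that $\widehat S=S$. Lemma 1(c) gives $\chi_-+A-A_0\le\chi<\pi/2$, whence
$$
N/\rho=(\sin\chi-\sin\chi_-)/q\ge\nu .
$$
By (4), $d\widehat S/dt\le-\nu u$.

Thus the inequality $\widehat S\le A$, once true, stays true. Before it holds, the integral of $u$ over $\{\cos\lambda>0\}$ is at most $\pi/(2\nu)$, because $\widehat S\le A+\pi/2$. Since $\rho$ stays in an interval of length less than $2$, (3) shows that $\widehat S\le A$ from the time
$$
T_1=\frac{2+\pi/(2\nu)}{\sqrt{1-\varepsilon^2}}
$$
onwards.

*Step 2: after $T_1$, the trajectory cannot cross $\Sigma$.* Suppose that it moves within $\Sigma$ from $\lambda=\pi/2$ to $\lambda=3\pi/2$. During this passage $w$ strictly decreases. At the start $H>0$, and at the end $H\le H_-$. We show that $H$ cannot reach $H_-$, by considering three ranges of $w$.

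First consider $w>w_0$. In Case 1 this range does not occur, because the passage starts with $\pi/2+G(\rho)=S\le A$. In Case 2, a passage starting with $w\le w_0$ also starts with $S\le A$, since $\lambda(P_0)\ge\pi/2$. If it starts with $w>w_0$, then $1/k\le\rho\le\rho_+$ and so $H\ge H_+$ initially. By Lemma 1(d) and (4), $H$ is nondecreasing near any time at which $H=H_+$ and $w>w_0$. Hence $H\ge H_+$ until $w=w_0$. At that time $\lambda\le\lambda(P_0)$, so again $S\le A$.

Next consider $w_1\le w\le w_0$. The trajectory enters this range, or starts in it, with $S\le A$. The function $N$ is uniformly Lipschitz in $\lambda$, so (4) and (12) give $\dot S\le Cu|S-A|$ for some constant $C$. By Gronwall's inequality, $S\le A$ throughout the range. Along the arc (12) we have $dH/d\rho=N\ge0$. Writing $\rho_1=\rho(P_1)$, we obtain
$$
H(\rho,\lambda)\ \ge\ H(\rho,A-G(\rho))\ \ge\ H(\rho_1,A-G(\rho_1))\ >\ H(P_1)=H_- .
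$$
The first and last inequalities hold because
$$\pi/2\le\lambda\le A-G(\rho)\le A-G(\rho_1)<\lambda(P_1)<3\pi/2 .$$

The first time at which $H=H_-$ must therefore have $w<w_1$. By Lemma 1(a) and (4), $H$ is nondecreasing near that time, which is a contradiction. By symmetry, no translate of $\Sigma$ by a multiple of $2\pi$ can be crossed in either direction after $T_1$.

*Step 3: the degree argument.* Let $T=T_1+2/\sqrt{1-\varepsilon^2}$. By (3), $\cos\lambda>0$ at some time in $[T_1,T]$, since otherwise $\rho$ would decrease by at least $2$. At such a time, $|\lambda-2\pi j|<\pi/2$ for a unique integer $j$. By Step 2, $j$ does not depend on which such time is chosen.

Now suppose that $|z|\le\varepsilon$ throughout an interval of length $T$ for every initial heading $a\in\mathbb R$. Lift $\psi$ continuously so that its initial value is $a$. Then $\lambda$ is continuous in $(a,t)$, so $j(a)$ is locally constant and hence constant. But replacing $a$ by $a+2\pi$ leaves $X$ and $s$ unchanged and adds $2\pi$ to $\lambda$. Thus $j(a+2\pi)=j(a)+1$, a contradiction. ∎

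*Proof of Lemma 3.* We first solve $L'=U(1+ikL)-Re^{i\alpha}$ with piecewise continuous $U,R\ge0$ and continuous $\alpha$. Unless stated otherwise we take $\alpha=\chi$, so that $|L-e^{i\alpha}|=\varepsilon$. Three motions are available.

- *Reference alone:* $U=1$, $R=0$. The point $L$ rotates counterclockwise about $i/k$, or moves to the right if $k=0$. The function $H$ is constant and $\rho'=\cos\lambda$.
- *Constant range:* $U=\cos\Phi$, $R=\cos\lambda$, allowed when $\cos\lambda\ge0$. Then $\rho'=0$ and $\rho\lambda'=kq-\sin\chi$.
- *Vehicle alone:* $U=0$, $R=1$. Then $\rho'=-\cos\Phi<0$ and $S$ is constant.

Start at $P_1$ and move the reference alone. The range $\rho$ decreases until $L=-i\rho_-$, where $\lambda=3\pi/2$. From there on we subtract $2\pi$ from all angles, so that $S=-\pi/2$ at this point. The range then increases, with $|\lambda|<\pi/2$.

In Case 1, continue until $w=w_0$, and then move at constant range. As long as $S<A_0$, we have $-\pi<\chi<\chi_-(w_0)$ and, by Lemma 1(c), $\cos\lambda>0$. So this motion is allowed and tends to $P_0$.

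In Case 2, continue until $\rho=\rho_+$, and then move at constant range. Here $\rho\lambda'=k\rho_+-\sin\lambda$. If $k\rho_+=1$, the state tends to $L=i\rho_+$, which is $P_0$. Otherwise it reaches $i\rho_+$. We then move the reference alone, along $H=H_+$, until $P_0$ is reached.

In all cases $S$ attains values arbitrarily close to, or larger than, $A_0\ge A_1$. For small $\zeta>0$, stop the above motion at the first time after $L=-i\rho_-$ at which $S=A_1-\zeta$. At that time either $w\ge w_0$, or $\lambda\le\pi/2<\lambda(P_1)$. Hence $w\ge w_1+h$ for some $h>0$ independent of $\zeta$.

Now move the vehicle alone until $w=w_1$. Finally, increase $\alpha$ by $\zeta$ with $U=R=0$. The total increase of $\alpha$ is exactly $2\pi$, the error is at most $\varepsilon+\zeta$, and $L$ ends within $2\zeta$ of its starting point.

For $k=0$, we can make $\alpha$ nondecreasing. It already increases at constant range. It also increases when the vehicle moves alone, because there $w\le\pi/2$ and $\chi=S-F(w)$. It remains to treat the initial motion of the reference alone. There $L$ runs along a segment, $\lambda$ increases, and we are free to choose any admissible heading. Before the subtraction of $2\pi$, the angle $\chi$ goes from $\pi$ to some value $\chi_e>\pi$. Raise $\alpha$ at $P_1$ from $\pi$ to $\min(\lambda(P_1),\chi_e)$, and then use $\alpha=\min(\lambda,\chi_e)$. The heading $\alpha=\lambda$ is always admissible. The part of the segment with $\alpha=\chi_e$ has both ends in the disc $|L-e^{i\chi_e}|\le\varepsilon$, so it lies in that disc.

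It remains to close and smooth the curve. For fixed $U$ and $\alpha$, the equation is affine in $R$, and its homogeneous flow consists of rotations. Adding a function $g$ to $R$ therefore moves the whole curve by at most $\|g\|_{L^1}$. On the last piece, where $w_1\le w\le w_1+h$, we have $R=1$, $U=0$, and $\alpha$ is not constant. Two smooth bumps supported in this piece thus displace the endpoint in independent directions. This holds uniformly in $\zeta$, because changing $\zeta$ only rotates the piece.

Rescale the period to $2\pi$. Approximate $U,R$ in $L^1$ by smooth positive periodic functions, uniformly on the supports of the bumps. Approximate $\alpha-\tau$ uniformly by a smooth periodic function, with $\alpha'>0$ if $k=0$. If the approximation is close enough, a combination of the bumps with coefficients $O(\zeta)$ closes the curve and keeps $R$ positive. The function $\alpha-k\int U$ remains nonconstant on the last piece. We obtain a turning cycle of size $\varepsilon+O(\zeta)$. If $k=0$, we reparametrize it by $\alpha$. ∎

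*Proof of Lemma 4.* Consider an interval of length $2\pi$ on which the hypotheses hold and $|D|\ge\eta$. Put $n=D/|D|$ and $y=\langle n,e^{i\psi}\rangle$. Since $\tanh x\ge x/2$ on $[0,1]$ and $|\tanh x|\le|x|$, (10) gives
$$
|D|'\le-\tfrac14\eta R_*y^2+\bar p,\qquad |n'|\le\tfrac12R_*|y|+\bar p/\eta .
$$
Apply (11) to the value of $n$ at the start of the interval. The second inequality and the Cauchy–Schwarz inequality give
$$
\sqrt\beta\le(1+\pi\max R_*)\,\|y\|_{L^2}+(2\pi)^{3/2}\bar p/\eta .
$$
The last term is at most $\sqrt\beta/2$. Over the interval, $|D|$ therefore decreases by at least
$$
\frac{\eta\beta\min R_*}{16(1+\pi\max R_*)^2}-2\pi\bar p>0 .
$$
Hence $|D|\le\eta$ at some time, and this time is bounded on compact sets of initial states. Afterwards $|D|\le\eta+2\pi\bar p\le2\eta$, since $|D|'\le\bar p$ and each full period spent above $\eta$ gives a decrease. The result follows from $|z|\le\sigma+|D|+|\delta|$. ∎

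We now complete the proof of the theorem. Under (9), $\psi'=\alpha_*'-\delta+\kappa U$. If $\kappa=\kappa_0$ and $\delta=0$, the last condition in (8) shows that $\psi$ is nonconstant on every interval of length $2\pi$. Compactness then gives (11) for some $\beta>0$. With $\beta/2$ in place of $\beta$, this persists when $\delta$ and $\sup|\kappa-\kappa_0|$ are small, and then $p$ is small too. By Lemma 4, the law (9) thus has ultimate error at most $\sigma+2\eta$ on every path whose curvature is uniformly close enough to $\kappa_0$.

Let $E_k$ be the value of $E$ for constant curvature $\pm k$. By reflection, the sign does not matter. We have proved:

- if $\Delta_k(\varepsilon)<0$, then $E\ge\varepsilon$ on every path satisfying (H);
- if $\Delta_k(\varepsilon)\ge0$, then $E_k\le\varepsilon$.

The elementary evaluations in Section 3 give $\Delta_1(0.78)<0<\Delta_0(0.885)$. Hence $E_k\ge0.78$ for every $k$, and $E_0\le0.885$. It follows that $\Delta_k<0$ on $[3/4,0.78)$. Since a line satisfies (H) for every $k$, it also follows that $\Delta_k\ge0$ on $(0.885,1)$. Thus $0.78\le c(k)\le0.885$, and (7) gives (i) and (ii). Applying (i) to a path of smaller constant curvature shows that $c$ is nonincreasing.

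For fixed $\varepsilon\in[3/4,c(0))$, the numbers $w_0$ and $w_1$ depend continuously on $k$ near $0$, the latter being a simple zero. So $\Delta_k(\varepsilon)<0$, and hence $c(k)=E_k\ge\varepsilon$, for small $k$. This proves continuity at $0$. Statement (iii) follows from the static law given by Lemma 3 for $k=0$.

For (iv), take $\kappa_0=0$, a small $\mu>0$, and the turning cycle
$$
\alpha_*=\tau,\qquad U=\mu,\qquad R_*=\mu(3+2\cos\tau),\qquad L_*=i\mu\big(3e^{i\tau}+\tfrac12e^{2i\tau}\big),
$$
which has size $1+4\mu$. On any path satisfying (H), $\psi'=1+\kappa\mu$, so (11) holds with $\beta=1$ for small $\mu$. Also $|p|\le4\mu^2$, while $\bar p$ is of order $\eta\mu$. Lemma 4 therefore applies for small $\mu$, and gives $E\le1+4\mu+2\eta$. Letting $\mu$ and then $\eta$ tend to zero proves (iv). ∎

The following remarks describe the scope of the result.

**Remark 1.** The bad heading in (i) may depend on the time interval. The theorem excludes a common settling time, but it does not assert that one fixed trajectory fails to converge. The laws (9) keep turning forever, and we use them only to prove sharpness. Their control bounds depend on the accuracy required.

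**Remark 2.** Let $\gamma$ be closed, with length $\ell$ and turning number $m$. Suppose that the controller may choose $s_0\in\mathbb R/\ell\mathbb Z$ as a continuous function of the initial heading, of degree $m_0$. Step 3 then gives $j(a+2\pi)=j(a)+1-mm_0$. So (i) remains valid whenever $m\ne\pm1$, for instance on a figure eight. For $m=\pm1$ this freedom defeats the argument, in agreement with the known global stabilization of a circle as a set [12].

**Remark 3.** Discontinuous static feedback does not avoid the bound if there is arbitrarily small measurement noise. The reduction is classical (see [13]). Let $(u,v)=f(x)$ be any bounded function of $x=(X,e^{i\psi},s)$ with $u\ge0$, and let $\mu>0$. Take a locally finite smooth partition of unity $\{g_j\}$, with $g_j$ supported in a ball of radius $\mu/2$ about a state $x_j$. The feedback $\sum_jg_j(x)f(x_j)$ is a continuous controller. For $\varepsilon<c(k)$, it therefore has a trajectory with $|z|>\varepsilon d$ at a time as late as we wish. The system is affine in the controls, so fast switching among the values $f(x_j)$, with weights $g_j$, approximates this trajectory uniformly up to that time. Such switching is produced by $f$ itself when the measured state is $x_j$, which is within $\mu$ of the true state.

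## 3 Numerical values

The integral $F$ has the closed form
$$
F(w)=\frac{2}{\sqrt{1-\varepsilon^2}}\arctan\left(\sqrt{\frac{1+\varepsilon}{1-\varepsilon}}\,\tan\frac w2\right)-w .
$$
The equation defining $w_1$ reduces to
$$
(1+k\rho_-)(\varepsilon\sin w_1-\rho_-)=k\varepsilon(1-\cos w_1),
$$
and
$$
\Delta_k(\varepsilon)=F(w_0)-F(w_1)+\chi_-(w_0)+\chi_-(w_1)-\pi .
$$
For $k=0$ we have $w_0=\pi/2$ and $\varepsilon\sin w_1=1-\varepsilon$. The substitution $y=\varepsilon\sin w$ then gives the integral in the introduction, which is strictly increasing in $\varepsilon$. For $k=1$ we have $w_0=\chi_-(w_0)=\pi/2$. Direct substitution gives the following rounded values.

| $k$ | $\varepsilon$ | $w_1$ | $w_0$ | $\Delta_k(\varepsilon)$ |
|---|---|---|---|---|
| $0$ | $0.884$ | $0.1316$ | $\pi/2$ | $-0.012$ |
| $0$ | $0.885$ | $0.1303$ | $\pi/2$ | $+0.016$ |
| $0.04$ | $0.88$ | $0.1372$ | $1.6123$ | $-0.075$ |
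| $1$ | $0.78$ | $0.3333$ | $\pi/2$ | $-0.029$ |
| $1$ | $0.79$ | $0.3102$ | $\pi/2$ | $+0.069$ |

The simulation in [1] uses $d=2$ m and $\kappa_{\max}=0.02\ \mathrm m^{-1}$, so $k=0.04$. With these data, every continuous controller has an ultimate error of at least $1.76$ m.

## 4 Conclusion

The global result of [1] cannot be extended to controllers that are continuous in the physical heading, even if a sizeable uniform error is accepted. For $d\kappa_{\max}\le1$, with a reference point moving forwards from a prescribed start, the best uniform ultimate error lies between $c(d\kappa_{\max})d$ and $d$. The lower value is exact on lines and circles. As $d\kappa_{\max}\to0$, the ratio of the best error to $d$ tends to $c(0)\approx0.884$, uniformly over paths. We have not determined the exact value for an individual path of variable curvature, or the effect of a prescribed steering limit.
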